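\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,sort,comma]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathscr A}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{On Ergodic Two-Sided Singular Control:\\ A Short Proof by a Running Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of resource management and reversible investment lead to a diffusion on $[0,\infty)$ that can be pushed up at a cost and pushed down at a smaller profit. Kunwai, Xi, Yin and Zhu showed by the vanishing discount method that reflection at two barriers maximizes the long-term average reward, and that the optimal value is both an Abelian and a Ces\`aro limit. We give a short proof of their theorem from one explicit function, built from a running minimum. The proof requires continuous data, locally Lipschitz and nondegenerate coefficients in the interior, a sign condition at each end of the state space, and one reflection policy with positive average reward. Their hypothesis on the discounted value function is not needed, and both limits come with explicit error bounds.

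\medskip\noindent{\bf Key Words.} Ergodic singular control, reflected diffusion, running minimum, Abelian limit, Ces\`aro limit.

\medskip\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 60H30, 60J60.
\end{abstract}

\section{Introduction}\label{sect:intro}

A firm may buy capital and later sell it at a lower price \citep{GuoP-05}. The manager of a population may harvest it and, at a higher price, restock it \citep{HeniTPY-19}. In such models the state is a diffusion, the control has bounded variation, and the two directions of control enter the reward with opposite signs. When the distant future matters as much as the present, the natural criterion is the long-term average reward. Ergodic singular control of one-dimensional diffusions has a long history; see \cite{Kara-83}, \cite{JackZ-06} and \cite{Weer-07}.

The problem with opposite signs was solved by \cite{KXYZ}. Their main result, Theorem 2.1 there, says that reflection at two barriers is optimal and that the normalized discounted and finite-horizon values converge to the ergodic value. They assume that the value function of every discounted problem is a $C^2$ solution of a free boundary problem with two barriers. They then bound these barriers uniformly, differentiate the Hamilton--Jacobi--Bellman (HJB) equation, and let the discount rate vanish with the help of the Arzel\`a--Ascoli theorem. The dynamic programming principle is used to identify the limit, and the Ces\`aro limit takes a further argument.

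A second known route starts from the explicit average reward $\lambda(a,b)$ of reflection at $a$ and $b$. One solves the first order conditions for a maximum of $\lambda$, pastes together a $C^2$ function that is affine outside the resulting interval, and checks the HJB inequalities case by case. This is the method of \cite{Alva-18}, \citet[Section 7]{KXYZ} and \cite{ChriMO-25}. It requires the functions $\pi_1,\pi_2$ of \eqref{e:pi-lambda} below to be unimodal, so it does not cover the theorem just described. Related shape conditions appear in the one-sided problems of \cite{LianLZ-25} and \cite{HelmSZ-26}. The work closest in spirit to this paper is \cite{Saar-26}. For one-sided control without running reward, it shows with no unimodality condition that every best barrier is optimal among all controls, and it establishes the Abelian limit. That problem has one gradient constraint, whereas ours has two that must be met together.

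We also start from $\lambda(a,b)$, but we do not solve the HJB equation. Let $\lambda_*$ be the maximum of $\lambda$. After clearing a denominator, the inequality $\lambda(a,b)\le\lambda_*$ reads
\[
F_1(b)\le F_2(a)\qquad\text{for all } a\le b,
\]
with two explicit functions $F_1<F_2$. In the same variables, a verification function is simply a nonincreasing function lying between $F_1$ and $F_2$. The running minimum of $F_2$ is one. It\^o's formula then shows that, up to constants independent of $T$, no policy earns more than $\lambda_*T$ by time $T$ in expectation and a best reflection policy earns that much. Dividing by $T$ gives optimality and the Ces\`aro limit. Integrating against $re^{-rT}$ gives the Abelian limit.

This argument involves no free boundary problem, smooth fit, dynamic programming principle, or compactness of a family of functions. It works under Assumption \ref{assumption}, which consists of mild regularity, two sign conditions, and positivity of one value of $\lambda$, and which is strictly weaker than the hypotheses of \citet[Theorem 2.1]{KXYZ}.

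Most of the ingredients are familiar. The formula for $\lambda(a,b)$ and the plan of maximizing it are taken from \cite{Alva-18} and \cite{KXYZ}. Clearing the denominator is the usual device of fractional programming \citep{Dink-67}. The running minimum is Skorokhod's reflection formula (see \citealp[Chapter 2]{Harr-85}), applied here in the space variable. The verification argument and the passage from time averages to Laplace transforms are classical. Our contribution is the observation that the running minimum turns the maximality of $\lambda_*$ directly into all the inequalities needed for verification; we are not aware of an earlier use of it for this problem.

Section \ref{sect:formulation} describes the model and states the theorem. Section \ref{sect:prelim} constructs the verification function, and Section \ref{sect:limits} completes the proof. Section \ref{sect:example}, which is not needed for the proof, gives a model where the theorem applies although the hypothesis on the discounted problems fails.

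\section{Formulation and Main Results}\label{sect:formulation}

We use the model and notation of \cite{KXYZ}. Fix constants $0<c_1<c_2$ and real functions $\mu,\sigma,h$ on $[0,\infty)$ with $h\ge0$. The controlled state satisfies
\begin{equation}\label{e:sde}
\mathrm dX(t)=\mu(X(t))\dd t+\sigma(X(t))\dd W(t)+\mathrm d\xi(t)-\mathrm d\eta(t),\qquad X(0-)=x\ge0,
\end{equation}
where $W$ is a standard Brownian motion. The processes $\xi,\eta$ are adapted, nondecreasing and c\`adl\`ag, with $\xi(0-)=\eta(0-)=0$ and with $\mathrm d\xi,\mathrm d\eta$ mutually singular. The control $\varphi=\xi-\eta$ belongs to the admissible class $\A_x$ if \eqref{e:sde} has a unique nonnegative weak solution and
\begin{equation}\label{e:growth}
\E_x[\xi(T)]\le K_1T^n+K_2\qquad\text{for all }T>0
\end{equation}
for some constants $K_1,K_2$ and some positive integer $n$. The reward collected by time $T$ is
\[
R(T):=\int_0^T h(X(t))\dd t+c_1\eta(T)-c_2\xi(T).
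\]
The ergodic value is
\begin{equation}\label{e:lambda0}
\lambda_0:=\sup_{\varphi\in\A_x}\liminf_{T\to\infty}\frac{\E_x[R(T)]}{T},
\end{equation}
and for $T,r>0$ the finite-horizon and discounted values are
\[
V_T(x):=\sup_{\varphi\in\A_x}\E_x[R(T)],\qquad
V_r(x):=\sup_{\varphi\in\A_x}\E_x\bigg[\int_{[0,\infty)}e^{-rt}\dd R(t)\bigg],
\]
with $R(0-)=0$. Write $\LL f:=\frac12\sigma^2f''+\mu f'$, and denote the scale density, speed density and speed measure by
\[
s(x):=\exp\bigg\{-\int_1^x\frac{2\mu(y)}{\sigma^2(y)}\dd y\bigg\},\qquad
m(x):=\frac1{\sigma^2(x)s(x)},\qquad M[a,b]:=\int_a^b m(y)\dd y.
\]
For $i=1,2$ and $0<a<b<\infty$, put
\begin{equation}\label{e:pi-lambda}
\pi_i:=h+c_i\mu,\qquad
\lambda(a,b):=\frac1{M[a,b]}\bigg(\int_a^b h(y)m(y)\dd y+\frac{c_1}{2s(b)}-\frac{c_2}{2s(a)}\bigg).
\end{equation}

\begin{assumption}\label{assumption}\leavevmode
\begin{itemize}
\item[(i)] The functions $h,\mu,\sigma$ are continuous on $[0,\infty)$. On $(0,\infty)$, the coefficients $\mu,\sigma$ are locally Lipschitz and $\sigma^2>0$.
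\item[(ii)] $\limsup_{x\downarrow0}\pi_2(x)\le0$ and $\limsup_{x\to\infty}\pi_1(x)\le0$.
\item[(iii)] $\lambda(a_0,b_0)>0$ for some $0<a_0<b_0<\infty$.
\end{itemize}
\end{assumption}

Let $0<a<b<\infty$, and let $y$ be the point of $[a,b]$ nearest to $x$. Since $\mu,\sigma$ are Lipschitz on $[a,b]$, there is by \citet[Theorem 4.1]{Tana-79} a pathwise unique continuous adapted triple $(X,L_a,L_b)$ such that
\begin{equation}\label{e:reflected}
X(T)=y+\int_0^T\mu(X(t))\dd t+\int_0^T\sigma(X(t))\dd W(t)+L_a(T)-L_b(T)\in[a,b]
\end{equation}
for all $T\ge0$. Here the local times $L_a$ and $L_b$ start at $0$, are nondecreasing, and increase only when $X=a$ and $X=b$, respectively. The \emph{$(a,b)$-reflection policy} is
\[
\xi=(a-x)^++L_a,\qquad \eta=(x-b)^++L_b.
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{assumption} hold. Then $\lambda(a,b)$ attains its maximum over $0<a<b<\infty$. For every maximizing pair $(a_*,b_*)$ and every $x\ge0$, the following are true.
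\begin{itemize}
\item[\rm(i)] The $(a_*,b_*)$-reflection policy is admissible and optimal for \eqref{e:lambda0}, and $\lambda_0=\lambda(a_*,b_*)$.
\item[\rm(ii)] For all $T>0$ and $r>0$,
\begin{equation}\label{e:rates}
-c_2b_*\le V_T(x)-\lambda_0T\le c_2x,\qquad -c_2b_*\le V_r(x)-\frac{\lambda_0}{r}\le c_2x.
\end{equation}
In particular, $\lim_{r\downarrow0}rV_r(x)=\lim_{T\to\infty}V_T(x)/T=\lambda_0$.
\end{itemize}
\end{theorem}

\begin{rem}\label{rem:compare}
Theorem \ref{thm:main} contains Theorem 2.1 of \cite{KXYZ}. Their Assumption 4.3 (continuously differentiable data and nondegenerate $\sigma$) implies part (i) of Assumption \ref{assumption}, and their Assumption 3.2 implies parts (ii) and (iii). We use neither their classification of the boundary points nor their Assumption 4.2. The latter asks that for each $r>0$ we have $V_r\in C^2$ with $c_1\le V_r'\le c_2$ and, for some $0<a_r<b_r<\infty$,
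\begin{equation}\label{e:discount-hyp}
\begin{gathered}
\LL V_r+h\le rV_r\ \text{ on }[0,\infty),\ \text{ with equality on }[a_r,b_r],\\
V_r'=c_2\ \text{ on }[0,a_r],\qquad V_r'=c_1\ \text{ on }[b_r,\infty).
\end{gathered}
\end{equation}
If $0$ is excluded from the state space, the data need only be given on $(0,\infty)$, and the proof below applies with the point $0$ omitted.
\end{rem}

\section{Preliminary Results}\label{sect:prelim}

Assumption \ref{assumption} is in force in this section and the next. Since $(1/2s)'=\mu m$, where $1/2s$ stands for $1/(2s)=\frac12\sigma^2m$, the product rule gives
\begin{equation}\label{e:product}
\Big(\frac{f'}{2s}\Big)'=m\,\LL f
\end{equation}
at every point of $(0,\infty)$ where $f''$ exists.

By parts (ii) and (iii) of the assumption, we can fix $0<A\le a_0$ and $B\ge b_0$ such that
\[
\pi_2\le\lambda(a_0,b_0)\ \text{ on }[0,A],\qquad \pi_1\le\lambda(a_0,b_0)\ \text{ on }[B,\infty).
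\]
On the triangle $\{A\le a<b\le B\}$ the function $\lambda$ is continuous, and it tends to $-\infty$ at the diagonal because $c_1<c_2$. It therefore attains a maximum $\lambda_*\ge\lambda(a_0,b_0)>0$ on this triangle. For $x>0$ define
\[
H(x):=\int_1^x(h(y)-\lambda_*)m(y)\dd y,\qquad F_i(x):=\frac{c_i}{2s(x)}+H(x),\quad i=1,2.
\]
Then $F_1<F_2$, and \eqref{e:pi-lambda} gives
\begin{equation}\label{e:gap}
F_1(b)-F_2(a)=\big(\lambda(a,b)-\lambda_*\big)M[a,b],\qquad 0<a<b.
\end{equation}
Moreover $F_i'=(\pi_i-\lambda_*)m$, so $F_2$ is nonincreasing on $(0,A]$ and $F_1$ is nonincreasing on $[B,\infty)$.

\begin{lemma}\label{lem:order}
We have $F_1(b)\le F_2(a)$ whenever $0<a\le b<\infty$. Hence, by \eqref{e:gap}, $\lambda_*$ is the maximum of $\lambda(a,b)$ over all $0<a<b<\infty$.
\end{lemma}

\begin{proof}
If $b\le A$, then $F_1(b)<F_2(b)\le F_2(a)$. If $a\ge B$, then $F_1(b)\le F_1(a)<F_2(a)$. Otherwise $[a',b']:=[a,b]\cap[A,B]$ is nonempty, and
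\[
F_1(b)\le F_1(b')\le F_2(a')\le F_2(a).
\]
The middle inequality follows from \eqref{e:gap} and the definition of $\lambda_*$ if $a'<b'$, and from $F_1<F_2$ if $a'=b'$.
\end{proof}

From now on, $(a_*,b_*)$ is any pair with $0<a_*<b_*<\infty$ and $\lambda(a_*,b_*)=\lambda_*$.

\begin{lemma}\label{lem:u}
There are a function $u\in C^1(\R)$, with $u(0)=0$ and $u'$ locally Lipschitz, and a Borel version of $u''$, such that
\begin{gather}
c_1\le u'\le c_2\quad\text{and}\quad \LL u+h\le\lambda_*\quad\text{on }[0,\infty),\label{e:super}\\
u'(a_*)=c_2,\quad u'(b_*)=c_1,\quad\text{and}\quad\LL u+h=\lambda_*\quad\text{on }[a_*,b_*].\label{e:tight}
\end{gather}
\end{lemma}

\begin{proof}
Let $G$ be the running minimum of $F_2$, and define $u'$ on $(0,\infty)$ by
\begin{equation}\label{e:G}
\frac{u'(x)}{2s(x)}+H(x)=G(x):=\inf_{0<a\le x}F_2(a).
\end{equation}
Lemma \ref{lem:order} gives $F_1\le G\le F_2$, which says that $c_1\le u'\le c_2$. On $(0,A]$ we have $G=F_2$ and so $u'=c_2$. We extend $u'$ by $c_2$ to $(-\infty,0]$ and let $u$ be its primitive with $u(0)=0$.

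For $0<x<y$ we have $0\le G(x)-G(y)\le\int_x^y|F_2'(z)|\dd z$. Thus $G$ is nonincreasing, and $G$ and $u'$ are locally Lipschitz. Wherever $G$ is differentiable, \eqref{e:product} and \eqref{e:G} give
\begin{equation}\label{e:Gprime}
(\LL u+h-\lambda_*)\,m=G'\le0.
\end{equation}
The other points of $(0,\infty)$ form a Borel null set. There we define $u''$ by the equation $\LL u+h=\lambda_*$, which is possible since $\sigma^2>0$. At the origin, $\LL u+h=\pi_2(0)\le\lambda_*$. This proves \eqref{e:super}.

Finally, by \eqref{e:gap},
\[
F_2(a_*)\ge G(a_*)\ge G(b_*)\ge F_1(b_*)=F_2(a_*).
\]
Equality therefore holds throughout. So $u'(a_*)=c_2$, $u'(b_*)=c_1$, and $G$ is constant on $[a_*,b_*]$. Together with \eqref{e:Gprime}, this proves \eqref{e:tight}.
\end{proof}

\section{The Abelian and Ces\`aro Limits}\label{sect:limits}

It\^o's formula for a real semimartingale remains valid for $f\in C^1(\R)$ with locally Lipschitz derivative, with any Borel version of $f''$; see \citet[Section IV.7, Theorem 71]{Prot-05}. For a solution of \eqref{e:sde} it reads
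\begin{equation}\label{e:ito}
\begin{aligned}
f(X(T))=f(x)&+\int_0^T\LL f(X(t))\dd t+N_f(T)\\
&+\int_0^Tf'(X(t))\dd(\xi^c-\eta^c)(t)+\sum_{0\le t\le T}\big[f(X(t))-f(X(t-))\big].
\end{aligned}
\end{equation}
Here $\xi^c,\eta^c$ are the continuous parts of $\xi,\eta$, and $N_f(T):=\int_0^T(\sigma f')(X(t))\dd W(t)$ is a continuous local martingale.

\begin{prop}\label{prop:bounds}
Let $x\ge0$ and $T>0$. Every $\varphi\in\A_x$ satisfies
\begin{equation}\label{e:upper}
\E_x[R(T)]\le\lambda_*T+c_2x.
\end{equation}
The $(a_*,b_*)$-reflection policy belongs to $\A_x$ and satisfies
\begin{equation}\label{e:lower}
\E_x[R(T)]\ge\lambda_*T-c_2b_*.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1.} Let $\varphi\in\A_x$ and take $f=u$ in \eqref{e:ito}. Since $c_1\le u'\le c_2$ and $\Delta X=\Delta\xi-\Delta\eta$, the second line of \eqref{e:ito} is at most $c_2\xi(T)-c_1\eta(T)$. Also $\LL u\le\lambda_*-h$, $u(X(T))\ge0$ and $u(x)\le c_2x$. Hence, almost surely for all $T$,
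\[
\int_0^Th(X(t))\dd t+c_1\eta(T)\le\lambda_*T+c_2x+c_2\xi(T)+N_u(T).
\]
Replace $T$ by $T\wedge\tau_k$, where the stopping times $\tau_k\uparrow\infty$ localize $N_u$, and take expectations. Monotone convergence applies to both sides as $k\to\infty$. Since $\E_x[\xi(T)]<\infty$, we obtain \eqref{e:upper}.

\emph{Step 2.} Now let $X$ solve \eqref{e:reflected} on $[a_*,b_*]$, with $X(0)=y$. The measures $\mathrm d\xi$ and $\mathrm d\eta$ are carried by the disjoint sets $\{X=a_*\}$ and $\{X=b_*\}$. Because $\mu,\sigma$ are Lipschitz near $[a_*,b_*]$, the process $X$ is the only solution of \eqref{e:sde} for this control. Since $X$ is bounded, the stochastic integrals below have mean zero. It\^o's formula for \eqref{e:reflected} with $f(z)=(b_*-z)^2\ge0$ gives
\[
2(b_*-a_*)\,\E_x[L_{a_*}(T)]\le f(y)+T\max_{[a_*,b_*]}|\LL f|.
\]
Thus \eqref{e:growth} holds with $n=1$, and the policy is admissible. With $f=u$, the same formula and \eqref{e:tight} give
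\[
\E_x\bigg[\int_0^Th(X(t))\dd t+c_1L_{b_*}(T)-c_2L_{a_*}(T)\bigg]
=\lambda_*T+u(y)-\E_x[u(X(T))].
\]
The right-hand side is at least $\lambda_*T-c_2(b_*-a_*)$. The initial jump costs at most $c_2a_*$, and \eqref{e:lower} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The maximum of $\lambda$ is attained by Lemma \ref{lem:order}. Divide \eqref{e:upper} and \eqref{e:lower} by $T$ and let $T\to\infty$. This shows that $\lambda_0=\lambda_*$ and that the $(a_*,b_*)$-reflection policy is optimal. The same two inequalities give the bounds on $V_T$ in \eqref{e:rates}.

For any $\varphi\in\A_x$ we have
\[
\E_x\bigg[\int_{[0,\infty)}e^{-rt}\dd R(t)\bigg]=\int_0^\infty re^{-rT}\,\E_x[R(T)]\dd T.
\]
To see this, write $e^{-rt}=\int_t^\infty re^{-rT}\dd T$ and apply Tonelli's theorem to each of the three monotone terms of $R$; the term containing $\xi$ is finite by \eqref{e:growth}. The probability density $re^{-rT}$ has mean $1/r$. Integrating \eqref{e:upper} and \eqref{e:lower} against it therefore gives the bounds on $V_r$ in \eqref{e:rates}.
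\end{proof}

\section{A Population Growth Model}\label{sect:example}

The following example shows that \eqref{e:discount-hyp} does not follow from the other hypotheses of \citet[Theorem 2.1]{KXYZ}. It also shows that the running minimum cannot in general be replaced by the usual affine extension outside $[a_*,b_*]$.

\begin{example}
Take $\mu(x)=x(1-x)/(1+x)$ and $\sigma(x)=x$. The logarithm of the uncontrolled process has bounded drift and unit volatility, so both boundaries are natural. We have
\[
\frac1{s(x)}=\frac{16x^2}{(1+x)^4},\qquad m(x)=\frac{16}{(1+x)^4},\qquad \int_0^\infty m(x)\dd x=\frac{16}3.
\]

First let $h=0$. Assumption \ref{assumption} holds with $b_0=1$ and $a_0$ small, and we may take $B=1$ in Section \ref{sect:prelim}. Let $\lambda,\lambda_*,F_1,F_2$ refer to these data. There is a maximizing pair with $b_*\le1$, and $F_1$ is strictly decreasing on $[1,\infty)$. Hence
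\[
\delta:=\min\Big\{F_1(1)-F_1(2),\ \min_{[1,4]}(F_2-F_1)\Big\}>0.
\]
If $[a,b]$ meets $[2,4]$, then $F_1(b)\le F_2(a)-\delta$. Indeed, for $a\le1$ Lemma \ref{lem:order} gives $F_1(b)\le F_1(1)-\delta\le F_2(a)-\delta$, and for $1<a\le4$ we have $F_1(b)\le F_1(a)\le F_2(a)-\delta$.

Now replace $h$ by a tall, narrow, smooth bump $\tilde h\ge0$, supported in $[2,4]$, such that
\[
\int_2^4\tilde h(x)m(x)\dd x\le\frac\delta2,\qquad \tilde\pi_1(3):=\tilde h(3)+c_1\mu(3)>\lambda_*.
\]
The new data satisfy Assumption \ref{assumption}, as well as Assumptions 3.2 and 4.3 of \cite{KXYZ}. Let $\tilde\lambda$ and $\tilde\pi_1$ be the corresponding functions in \eqref{e:pi-lambda}. By \eqref{e:gap},
\begin{equation}\label{e:example}
\big(\tilde\lambda(a,b)-\lambda_*\big)M[a,b]\le-\frac\delta2\qquad\text{if $[a,b]$ meets $[2,4]$},
\end{equation}
while $\tilde\lambda(a,b)=\lambda(a,b)$ otherwise. By Theorem \ref{thm:main}, the value is still $\lambda_*$ and the $(a_*,b_*)$-reflection policy is still optimal. However, any function $v$ with $v'=c_1$ on $[b_*,\infty)$ has $\LL v(3)+\tilde h(3)=\tilde\pi_1(3)>\lambda_*$, so it cannot serve for verification.

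Suppose that the new discounted value functions satisfied \eqref{e:discount-hyp}. Then $\tilde\pi_1\le rV_r$ on $[b_r,\infty)$, with equality at $b_r$. For small $r$, \eqref{e:rates} gives $rV_r(3)<\tilde\pi_1(3)$, and $rV_r\ge\lambda_*-rc_2>0$ everywhere. Since $\tilde\pi_1<0$ on $[4,\infty)$, it follows that $3<b_r<4$. Integrate $\LL V_r+\tilde h=rV_r$ against $m$ over $[a_r,b_r]$ and use \eqref{e:product} to obtain
\[
\big(\tilde\lambda(a_r,b_r)-\lambda_*\big)M[a_r,b_r]=\int_{a_r}^{b_r}\big(rV_r(x)-\lambda_*\big)m(x)\dd x\ge-\frac{16}3\,rc_2.
\]
This contradicts \eqref{e:example} when $r$ is small. Thus \eqref{e:discount-hyp} fails for all sufficiently small $r$.
\end{example}

\end{document}
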